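# Almost every linear transformation is nondegenerate on a given closed convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for every closed convex cone in a finite dimensional real inner product space, almost every linear transformation is nondegenerate in the sense of Malik and Mohan. More precisely, the transformations for which some linear complementarity problem has a $k$-dimensional convex set of solutions form a set of Hausdorff codimension at least $k^2$, with equality if the cone has interior points. The proof rests on an extension of the Ewald–Larman–Rogers theorem to monotone sets. We also construct, in every dimension $n\ge3$, a cone on which finiteness of all solution sets fails for a nonempty open set of transformations.

*Keywords:* Linear complementarity problem; Nondegenerate linear transformation; Generic property; Monotone set; Hausdorff measure

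## 1. Introduction

Fix a real inner product space $V$ of dimension $n$ and a closed convex cone $K\subseteq V$ with dual cone $K^*$. For a linear transformation $L:V\to V$ and $q\in V$, the *cone linear complementarity problem* LCP$(L,q)$ asks for a point of

$$\mathrm{SOL}(L,q):=\{x\in K:\ Lx+q\in K^*,\ \langle x,Lx+q\rangle=0\}.$$

For $K=R^n_+$, Murty [10] showed that these sets are finite for all $q$ exactly when $L$ is nondegenerate, that is, has no vanishing principal minor. Gowda and Song [6] defined nondegeneracy for the semidefinite cone. Malik and Mohan [8] defined it for every closed convex cone, and showed that it remains necessary for finiteness, although it is not sufficient.

On $R^n_+$ the degenerate matrices lie on finitely many hypersurfaces. The definition in [8], however, imposes one condition for each face, and a cone may have uncountably many faces that fit into no smooth family. It is therefore natural to ask whether degeneracy is still exceptional. We know of no earlier treatment of this question. Genericity over general convex sets is studied in [12,1], but nondegeneracy there is a different property, which concerns a solution of a typical problem. Here a single $L$ has to serve for all $q$.

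We show that the answer is affirmative for every $K$, and that the bounds on the size of the exceptional sets are the same as for $R^n_+$ (Theorem 2). The main step is a covering theorem for monotone sets (Theorem 1). It extends the theorem of Ewald, Larman and Rogers [2] on segments in convex surfaces, as well as its sharpening by Fu, Pokorný and Rataj [5]. Finally, we show that finiteness behaves quite differently. On suitable cones in $R^n$, a Gaussian matrix has an uncountable solution set with probability tending to one as $n\to\infty$ (Corollary 3).

We write $F\trianglelefteq K$ when $F$ is a face of $K$, and $F^\triangle:=K^*\cap F^\perp$ for its complementary face. The closed $\varepsilon$-neighbourhood of a set $A$ is $N_\varepsilon(A)$, and vol is Lebesgue measure in the ambient space. Matrices and linear transformations carry the Frobenius norm.

**Definition 1.** For $F\trianglelefteq K$ let

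$$S_F(L):=\{u\in\operatorname{span}F:\ Lu\in\operatorname{span}F^\triangle\}.$$

The *defect* of $L$ is $d(L):=\max_F\dim S_F(L)$. Following [8], $L$ is *nondegenerate* if $d(L)=0$.

On $R^n_+$ the defect is the largest nullity of a principal submatrix. The argument of [8, Theorem 1] gives its meaning in general.

**Proposition 1.** *The defect $d(L)$ is the largest dimension of a convex set contained in $\mathrm{SOL}(L,q)$ for some $q\in V$.*

**Proof.** Given $F\trianglelefteq K$, take $x$ and $y$ in the relative interiors of $F$ and $F^\triangle$. Then $x+u\in\mathrm{SOL}(L,y-Lx)$ for all small $u\in S_F(L)$.

Conversely, let $C\subseteq\mathrm{SOL}(L,q)$ be nonempty and convex. For $x,x'\in C$, complementarity at the midpoint gives $\langle x,Lx'+q\rangle+\langle x',Lx+q\rangle=0$. Both terms are nonnegative, so both vanish. Hence the face $F:=K\cap(L(C)+q)^\perp$ contains $C$, and $L(C)+q\subseteq F^\triangle$. It follows that $C-C\subseteq S_F(L)$. □

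## 2. Null chords of a monotone set

Ewald, Larman and Rogers [2] proved that the directions of the segments in the boundary of a convex body in $R^n$ have $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. Fu, Pokorný and Rataj [5, Theorem A] obtained $\sigma$-finite $(n-2)$-dimensional Minkowski content for the pairs formed by such a direction and a unit normal along the segment.

For a cone, the latter theorem controls the union of the sets $\operatorname{span}F\times F^\triangle$. We need the union of the larger sets $\operatorname{span}F\times\operatorname{span}F^\triangle$, so we must take differences of points and of normals simultaneously. This can be done for any monotone set.

Let $W:=V\times V$, and put $\omega(p):=\langle x,y\rangle$ for $p=(x,y)\in W$. Note that $|\omega(p)|\le\|p\|^2/2$.

**Definition 2.** A set $G\subseteq W$ is *monotone* if $\omega(p-p')\ge0$ for all $p,p'\in G$. For $\varepsilon\ge0$ let

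$$Z_\varepsilon(G):=\{p-p':\ p,p'\in G,\ \omega(p-p')\le\varepsilon^2\}.$$

The elements of $Z_0(G)$ are the *null chords* of $G$.

We shall cover $Z_\varepsilon(G)$ by the packing method that [2] applies to the regions of Macbeath [7]. Our substitutes for these regions are defined by measures on $G$. All measures in this section are finitely supported probability measures on a monotone set $G$. The *mean* and the *energy* of such a measure are

$$b(\mu):=\int p\,d\mu,\qquad e(\mu):=\int\omega\,d\mu-\omega(b(\mu)).$$

Convexifying $\omega$ over $G$ in this way is familiar from the theory of Fitzpatrick functions [4].

**Lemma 1.** *The energy is nonnegative and has the following properties.*

(i) *If $\nu\le C\mu$, then $e(\nu)\le C^2e(\mu)$.*

(ii) *$e\big(\tfrac{\mu+\nu}2\big)=\tfrac12\big(e(\mu)+e(\nu)\big)+\tfrac14\omega\big(b(\mu)-b(\nu)\big)$.*

(iii) *$\omega\big(b(\mu)-b(\nu)\big)\ge-e(\mu)-e(\nu)$.*

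**Proof.** Expanding the quadratic form $\omega$ gives (ii), and also

$$\iint\omega(p-p')\,d\mu(p)\,d\nu(p')=e(\mu)+e(\nu)+\omega\big(b(\mu)-b(\nu)\big).$$

The integrand is nonnegative, which proves (iii). Taking $\nu=\mu$ gives $e(\mu)=\frac12\iint\omega(p-p')\,d\mu\,d\mu$. Nonnegativity and (i) follow. □

For the next two lemmas, let $G$ lie in the closed unit ball of $W$ and fix $0<\varepsilon\le1$. Call $m$ a *centre* if

$$m=\tfrac12(p+p')\quad\text{for some }p,p'\in G\text{ with }\omega(p-p')\le\varepsilon^2.\tag{1}$$

For a centre $m$ and $a\in W$ define

$$\Phi_m(a):=\inf_{\mu_+,\mu_-}\Big\{e\big(\tfrac{\mu_++\mu_-}{2}\big)+\|b(\mu_+)-m-a\|^2+\|b(\mu_-)-m+a\|^2\Big\},$$

$$E(m):=\{a\in W:\ \Phi_m(a)<\varepsilon^2\}.$$

Thus each $a\in E(m)$ has *witnesses* $\mu_\pm$, with average $\mu$, such that

$$e(\mu)<\varepsilon^2,\qquad\|b(\mu_\pm)-(m\pm a)\|<\varepsilon.\tag{2}$$

**Lemma 2.** (i) *The set $E(m)$ is open, convex and symmetric about $0$. It contains the closed ball of radius $\varepsilon/2$ about $0$, and it contains $(p-p')/2$ for every pair $p,p'$ satisfying* (1).

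(ii) *If $\lambda\ge1$ and $\Phi_m(a)\le\lambda\varepsilon^2$, then $a\in2\lambda E(m)$.*

(iii) *The union $Y$ of the sets $m+E(m)$ over all centres satisfies $\operatorname{vol}Y\le v_n^2(14\varepsilon)^n$, where $v_n$ is the volume of the unit ball of $V$.*

**Proof.** Put $\mu=(\mu_++\mu_-)/2$, $c=b(\mu)$ and $h=(b(\mu_+)-b(\mu_-))/2$. The expression minimized in $\Phi_m(a)$ equals

$$\int\omega\,d\mu+\big(2\|c-m\|^2-\omega(c)\big)+2\|h-a\|^2.$$

The middle term is a convex quadratic function of $c$, so the expression is jointly convex in $(\mu_+,\mu_-,a)$. Hence $\Phi_m$ is a finite convex function, and in particular is continuous. Exchanging $\mu_+$ and $\mu_-$ shows that it is even.

Let $p,p'$ satisfy (1). The choices $(\mu_+,\mu_-)=(\delta_p,\delta_{p'})$ and $\mu_+=\mu_-=(\delta_p+\delta_{p'})/2$ give

$$\Phi_m\big(\tfrac{p-p'}2\big)\le\tfrac14\varepsilon^2,\qquad\Phi_m(a)\le\tfrac14\varepsilon^2+2\|a\|^2.$$

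This proves (i). For (ii), convexity gives $\Phi_m(a/(2\lambda))\le\varepsilon^2/2+\Phi_m(0)<\varepsilon^2$.

For (iii) we use Minty's orthogonal coordinates [9]. For $w=(x,y)$ put $w^\pm=(x\pm y)/\sqrt2$, so that $2\omega(w)=\|w^+\|^2-\|w^-\|^2$. By (2) and Lemma 1(i), every point of $Y$ is within $\varepsilon$ of the mean of a measure of energy at most $4\varepsilon^2$. In particular, the open set $Y$ lies in the ball of radius 2.

Let $w_1,w_2\in Y$ satisfy $w_1^+=w_2^+$, and let $z$ be the difference of the corresponding means. Then $\|z^+\|\le2\varepsilon$, and Lemma 1(iii) gives

$$\|z^-\|^2\le\|z^+\|^2+16\varepsilon^2\le20\varepsilon^2.$$

Hence $\|w_1^--w_2^-\|\le(\sqrt{20}+2)\varepsilon<7\varepsilon$. By Fubini's theorem, $\operatorname{vol}Y\le v_n2^n\cdot v_n(7\varepsilon)^n$. □

**Lemma 3.** *Let $m,m'$ be centres. If $m+\frac12E(m)$ meets $m'+\frac12E(m')$, then $E(m')\subseteq336\,E(m)$.*

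**Proof.** Write

$$m+\tfrac12a=m'+\tfrac12a',\qquad a\in E(m),\quad a'\in E(m'),\tag{3}$$

and let $a''\in E(m')$. Choose witnesses $\mu_\pm,\mu'_\pm,\mu''_\pm$ for $a,a',a''$, with averages $\mu,\mu',\mu''$.

The means of $\mu'$ and $\mu''$ are both within $\varepsilon$ of $m'$. By Lemma 1(ii), $\tau:=(\mu'+\mu'')/2$ has energy at most $2\varepsilon^2$. Next consider

$$\nu:=\tfrac14(3\mu_++\mu_-)\le\tfrac32\mu,\qquad\nu':=\tfrac12(\mu'_++\mu'')\le2\tau.$$

Lemma 1(i) gives $e(\nu)\le3\varepsilon^2$ and $e(\nu')\le8\varepsilon^2$. Both means are within $\varepsilon$ of the point (3). By Lemma 1(ii) again,

$$\sigma:=\tfrac12(\nu+\nu')=\tfrac38\mu_++\tfrac18\mu_-+\tfrac14\mu'_++\tfrac14\mu''$$

has energy at most $6\varepsilon^2$.

Finally, put $\rho_\pm:=\frac13(\mu_-+\mu'_++\mu''_\pm)$. By (2) and (3), the mean of $\rho_\pm$ is within $\varepsilon$ of

$$\tfrac13\big((m-a)+(m'+a')+(m'\pm a'')\big)=m\pm\tfrac13a''.$$

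The average of $\rho_+$ and $\rho_-$ is at most $3\sigma$, so its energy is at most $54\varepsilon^2$. Thus $\Phi_m(a''/3)\le56\varepsilon^2$, and Lemma 2(ii) gives $a''/3\in112\,E(m)$. □

**Theorem 1.** *There is a constant $C_n$, depending only on $n$, with the following property. If $G$ is a monotone subset of the unit ball of $W$ and $0<\varepsilon\le1$, then $Z_\varepsilon(G)$, and hence $Z_0(G)$, can be covered by at most $C_n\varepsilon^{-n}$ balls of radius $\varepsilon$.*

**Proof.** Choose a maximal family of centres $m_i$ for which the sets $m_i+\frac12E(m_i)$ are pairwise disjoint. The family is finite by Lemma 2(i) and (iii).

Let $z=p-p'\in Z_\varepsilon(G)$ and $m=(p+p')/2$. By Lemma 2(i), the closed ball of radius $\varepsilon/2$ about $z$ lies in $3E(m)$. By maximality and Lemma 3, it lies in $1008\,E(m_i)$ for some $i$. Therefore

$$\operatorname{vol}N_{\varepsilon/2}\big(Z_\varepsilon(G)\big)\le2016^{2n}\sum_i\operatorname{vol}\big(m_i+\tfrac12E(m_i)\big)\le2016^{2n}\,v_n^2(14\varepsilon)^n.$$

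Since $\dim W=2n$, an $\varepsilon$-separated subset of $Z_\varepsilon(G)$ has at most $C_n\varepsilon^{-n}$ points. A maximal such subset provides the cover. □

**Remark 1.** Let $G$ be the graph of the normal cone map of a closed convex set. If $y$ is normal at both $x$ and $x'$, then $(x-x',y)=(x,y)-(x',0)$ is a null chord. These are the chords treated in [5, Theorem A], where normalizing the two components lowers the dimension from $n$ to $n-2$. Theorem 1 covers all null chords, and it does not require $G$ to come from a convex set or a convex function.

## 3. Genericity of nondegenerate linear transformations

Matrices of nullity $k$ have codimension $k^2$ among all matrices, and the corresponding number for symmetric matrices is $k(k+1)/2$. We now show that the same numbers bound the defect over any cone.

Let $1\le k\le n$, and let $\mathscr L$ and $\kappa$ be given by one of the following rows.

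| $\mathscr L$ | $\kappa$ |
|---|---|
| all linear transformations of $V$ | $k^2$ |
| self-adjoint transformations | $k(k+1)/2$ |
| skew-adjoint transformations | $k(k-1)/2$ |

Neighbourhoods and volumes of subsets of $\mathscr L$ are taken in $\mathscr L$.

**Lemma 4.** *Let $G\subseteq W$ be bounded and monotone, let $A\subseteq\mathscr L$ be bounded, and let $r>0$. Suppose that for each $L\in A$ there is a $k$-dimensional subspace $S\subseteq V$ such that*

$$(u,-Lu)\in Z_0(G)\quad\text{for all }u\in S\text{ with }\|u\|\le r.$$

*Then $\operatorname{vol}N_\varepsilon(A)=O(\varepsilon^\kappa)$ as $\varepsilon\to0$.*

**Proof.** Identify $V$ with $R^n$ and dilate $G$ so that $r=2$. By Theorem 1 and scaling, $Z:=Z_0(G)$ is covered by $O(\varepsilon^{-n})$ balls of radius $\varepsilon$. Let $R$ bound the norm on $N_1(A)$, and let $\varepsilon\le1/4$.

Let $X$ be the compact set of pairs $(L,U)$ with the following properties:

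- $L\in\mathscr L$ and $\|L\|\le R$;
- $U$ is an $n\times k$ matrix whose singular values lie in $[\frac12,2]$;
- $(u,-Lu)\in N_{(R+3)\varepsilon}(Z)$ for every column $u$ of $U$.

We estimate $\operatorname{vol}X$ in two ways.

First fix $L\in N_{\varepsilon/2}(A)$. Choose $L_0\in A$ within $\varepsilon$ of $L$, and let $S$ be its subspace. Consider the matrices $U=U_0+U_1$, where $U_0$ has columns in $S$ and singular values in $[\frac34,\frac32]$, while $U_1$ has columns in $S^\perp$ and $\|U_1\|\le\varepsilon$. For corresponding columns $u,u_0$ of $U,U_0$ we have $(u_0,-L_0u_0)\in Z$ and

$$\|(u,-Lu)-(u_0,-L_0u_0)\|\le\varepsilon+R\varepsilon+\tfrac32\varepsilon.$$

Hence $(L,U)\in X$. These matrices fill a volume $c\,\varepsilon^{(n-k)k}$, where $c>0$ depends only on $n$ and $k$. Thus

$$\operatorname{vol}X\ge c\,\varepsilon^{(n-k)k}\operatorname{vol}N_{\varepsilon/2}(A).\tag{4}$$

On the other hand, the cover of $Z$ splits $X$ into $O(\varepsilon^{-nk})$ pieces, on each of which $U$ and $LU$ vary by $O(\varepsilon)$. In one piece, $U$ ranges over a set of volume $O(\varepsilon^{nk})$. Fix $U$, and pass to an orthonormal basis whose first $k$ vectors span its range. This preserves $\mathscr L$ and its volume.

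Since the singular values of $U$ are at least $\frac12$, the first $k$ columns of $L$ in this basis vary by $O(\varepsilon)$. In each of the three cases, these columns contain exactly $(n-k)k+\kappa$ of the independent entries of $L$. The other entries are bounded. Consequently

$$\operatorname{vol}X=O\big(\varepsilon^{-nk}\cdot\varepsilon^{nk}\cdot\varepsilon^{(n-k)k+\kappa}\big).$$

Comparison with (4) completes the proof. □

**Theorem 2.** *Let $K$ be any closed convex cone in $V$, and let $D_k:=\{L\in\mathscr L:d(L)\ge k\}$.*

(i) *The set $D_k$ is a countable union of compact sets $A_j$, each satisfying $\operatorname{vol}N_\varepsilon(A_j)=O(\varepsilon^\kappa)$. In particular, $D_k$ has $\sigma$-finite Hausdorff measure in dimension $\dim\mathscr L-\kappa$.*

(ii) *In the general and self-adjoint cases, the Hausdorff dimension of $D_k$ equals $\dim\mathscr L-\kappa$ whenever $K$ has interior points. In the skew-adjoint case, equality holds for $K=R^n_+$.*

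**Proof.** (i) Consider the compact set

$$G:=\{(x,-y):\ x\in K,\ y\in K^*,\ \langle x,y\rangle=0,\ \|x\|^2+\|y\|^2\le1\}.$$

For two of its points, $\omega(p-p')=\langle x,y'\rangle+\langle x',y\rangle\ge0$. Thus $G$ is monotone.

Let $A_j$ consist of those $L\in\mathscr L$ with $\|L\|\le j$ for which there are $p\in G$ and a $k$-dimensional subspace $S$ such that

$$p+(u,-Lu)\in G\quad\text{for all }u\in S\text{ with }\|u\|\le1/j.\tag{5}$$

The set $A_j$ is compact, because $G$ and the Grassmannian are compact.

If (5) holds with $p=(x,-y)$, then the points $x+u$ solve LCP$(L,y-Lx)$. Hence $L\in D_k$ by Proposition 1. Conversely, if $L\in D_k$, then some $\mathrm{SOL}(L,q)$ contains a $k$-dimensional ball. Multiplying this ball and $q$ by a small positive number gives (5) for large $j$. Therefore $D_k=\bigcup_jA_j$.

Let $a=(u,-Lu)$ be as in (5). Since $\omega$ vanishes on $G$,

$$2\omega(a)=\omega(p+a)+\omega(p-a)-2\omega(p)=0.$$

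Thus $a=(p+a)-p$ is a null chord, and Lemma 4 gives the volume estimate. It follows that $A_j$ is covered by $O(\varepsilon^{\kappa-\dim\mathscr L})$ balls of radius $\varepsilon$. Its Hausdorff measure in dimension $\dim\mathscr L-\kappa$ is therefore finite.

(ii) If $K$ has interior points, then $K^\triangle=\{0\}$ and $S_K(L)=\ker L$. So $D_k$ contains the transformations of nullity $k$, which form a manifold of codimension $\kappa$ in the first two cases. If $K=R^n_+$, then $D_k$ contains all matrices in $\mathscr L$ whose leading $k\times k$ block vanishes. These form a subspace of codimension $\kappa$. □

**Corollary 1.** *Let $K$ be any closed convex cone in $V$.*

(i) *The nondegenerate transformations form a dense $G_\delta$ set of full measure, both among all transformations and among the self-adjoint ones.*

(ii) *For each transformation $M\ne0$ and almost every $L$, the transformation $L+tM$ is degenerate for at most countably many real $t$.*

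(iii) *For almost every skew-adjoint $L$, every set $\mathrm{SOL}(L,q)$ is contained in a line.*

**Proof.** Part (i) is the case $k=1$.

For (ii), take the sets $A_j$ for $k=1$. If a line parallel to $M$ contains $N$ distinct points of $A_j$, it meets $N_\varepsilon(A_j)$ in length at least $2N\varepsilon$ for all small $\varepsilon$. Since $\operatorname{vol}N_\varepsilon(A_j)=O(\varepsilon)$, Fubini's theorem and Fatou's lemma show that almost every such line meets each $A_j$ in a finite set.

Part (iii) is trivial for $n=1$. Otherwise take $k=2$, and recall that a monotone transformation has convex solution sets [3]. □

The argument also applies to problems that do not involve a cone.

**Corollary 2.** *Let $T$ be a monotone set-valued map on $V$. Almost every $L$, and almost every self-adjoint $L$, has the following property: for every $q$, any two distinct solutions $x,x'$ of $0\in Lx+q+T(x)$ satisfy*

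$$\langle x-x',L(x-x')\rangle<0.$$

*If $T$ is the normal cone map of a closed convex set, then for such $L$ none of these variational inequalities has a nontrivial segment of solutions.*

**Proof.** Extend the graph of $T$ to a maximal monotone set $\Gamma$. Suppose that the strict inequality fails for $x,x'$. By monotonicity, the points $p=(x,-Lx-q)$ and $p'=(x',-Lx'-q)$ of $\Gamma$ then satisfy $\omega(p-p')=0$.

Every point of $[p,p']$ is thus the mean of a measure of energy zero. Lemma 1(iii), with $\nu$ a point mass, and the maximality of $\Gamma$ give $[p,p']\subseteq\Gamma$. So the vectors $t(p-p')$, $|t|\le1$, are null chords of a bounded part of $\Gamma$. Hence the exceptional $L$ lie in countably many sets to which Lemma 4 applies with $k=1$.

Now let $T$ be a normal cone map, and suppose that $[x,x']$ consists of solutions. Then $Lz+q\perp x-x'$ at every interior point $z$ of this segment. This forces $\langle x-x',L(x-x')\rangle=0$. □

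On $R^n_+$ the degenerate matrices are also nowhere dense. The next example shows that this does not extend to all cones.

**Example 1.** Let $s:[0,1]\to R$ be strictly increasing, and put

$$g(t):=\int_0^ts(\tau)\,d\tau,\qquad\gamma(t):=(1,t,g(t)),\qquad\eta(t):=(ts(t)-g(t),-s(t),1).$$

Let $K(s)\subseteq R^3$ be the convex cone generated by $\gamma([0,1])$. It is closed and pointed, and it has interior points. We have

$$\langle\gamma(\tau),\eta(t)\rangle=g(\tau)-g(t)-s(t)(\tau-t)\ge0,\tag{6}$$

with equality only for $\tau=t$. So the ray $F_t$ through $\gamma(t)$ is a face, and $\eta(t)\in F_t^\triangle$.

Suppose that the jumps of $s$ are dense in $(0,1)$. At a jump $t$, the two one-sided limits of $\eta$ are independent elements of $F_t^\triangle$, so $\operatorname{span}F_t^\triangle=\gamma(t)^\perp$. Hence $L-\theta_L(t)I$ is degenerate, where

$$\theta_L(t):=\langle\gamma(t),L\gamma(t)\rangle/\|\gamma(t)\|^2.$$

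If $\theta_L(0)<0<\theta_L(1)$, there are jumps at which $|\theta_L|$ is arbitrarily small. The degenerate transformations are therefore dense in a nonempty open set.

## 4. Finiteness of the solution sets need not be generic

Nondegenerate transformations with infinite solution sets appear in [6] for the semidefinite cone, and in [8, Example 2], where $L=-I$ on a circular cone. On these cones, and on any semialgebraic cone, such transformations are exceptional by a standard projection argument.

Indeed, the complementary pairs $(x,-y)$ then form a semialgebraic cone of dimension $n$. For almost every $L$, its complex Zariski closure meets the complex subspace $\{(u,-Lu)\}$ only at the origin. It therefore meets each translate of that subspace in a finite set.

In view of Theorem 2, one might expect the semialgebraic assumption to be unnecessary here too. We show that it cannot be dropped. The construction is in the spirit of Zamfirescu's work [13] on points that lie on infinitely many normals to a convex surface.

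**Theorem 3.** *Let $s:[0,1]\to R$ be continuous and strictly increasing, with $s'=0$ almost everywhere, and let $K=K(s)$. Suppose that $\langle x,Lx\rangle<0$ for all nonzero $x\in R^3$. Then $L$ is nondegenerate, and $\mathrm{SOL}(L,q)$ is uncountable for some $q$.*

**Proof.** Every $u\in S_F(L)$ satisfies $\langle u,Lu\rangle=0$, so $L$ is nondegenerate. The transformations satisfying the hypothesis are invertible and form a convex set containing $-I$. Hence $\det L<0$.

Fix $t_0\in(0,1)$, and put $\gamma_0=\gamma(t_0)$, $\eta_0=\eta(t_0)$ and $q_0=\eta_0-L\gamma_0$. The nonzero vector $\eta_0$ is orthogonal to $\gamma_0$, whereas $L\gamma_0$ is not. We can therefore choose $w$ with $\det(w,\eta_0,L\gamma_0)=1$.

For $(x,y)$ near $(\gamma_0,\eta_0)$, the equation

$$q_0+\lambda w=c_2y-c_1Lx$$

determines $\lambda,c_1,c_2$ as smooth functions of $(x,y)$, with $c_1,c_2>0$ and

$$\lambda(x,y)=-\frac{\det(q_0,y,Lx)}{\det(w,y,Lx)}.$$

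Put $\Lambda(t):=\lambda(\gamma(t),\eta(t))$. By (6), for $t$ near $t_0$ a positive multiple of $\gamma(t)$ solves LCP$(L,q_0+\Lambda(t)w)$. Different values of $t$ give different rays. It is thus enough to find an uncountable level set of $\Lambda$.

Let $\xi(t):=(t,-1,0)$. Direct computation gives

$$d\gamma=\gamma'\,dt,\qquad d\eta=\xi\,ds,\qquad\gamma\times\gamma'=\eta,\qquad\eta\times\xi=\gamma.$$

By the chain rule for continuous functions of bounded variation, $d\Lambda=\alpha\,dt+\beta\,ds$ with $\alpha$ and $\beta$ continuous. At $t_0$ the numerator of $\lambda$ vanishes and its denominator is 1. Hence

$$\alpha(t_0)=-\det(q_0,\eta_0,L\gamma'(t_0))=-(\det L)\langle\eta_0,L^{-1}\eta_0\rangle<0,$$

$$\beta(t_0)=-\det(q_0,\xi(t_0),L\gamma_0)=-\langle\gamma_0,L\gamma_0\rangle>0.$$

So $\alpha<0<\beta$ on a closed interval $I_0$ about $t_0$. The measures $dt$ and $ds$ are mutually singular, and each gives positive mass to every subinterval. Therefore $d\Lambda$ takes both signs within every subinterval of $I_0$, and $\Lambda$ is monotone on none of them.

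A continuous function with this property has an uncountable level set [11]. We recall the argument, in which all intervals are closed and have positive length. Let $I\subseteq I_0$ and $J\subseteq\Lambda(I)$ be intervals. Some subinterval of $I$ is mapped into $J$. It contains points $t_1<t_2<t_3$ for which $\Lambda(t_2)$ is strictly above, or strictly below, both other values. Thus $I$ contains two disjoint intervals whose images contain a common interval $J'\subseteq J$.

Apply this splitting to each current interval in turn, shrinking $J$ each time. After $j$ rounds there are $2^j$ disjoint intervals whose images contain a common interval $J_j$, and $J_{j+1}\subseteq J_j$. By compactness, a value in $\bigcap_jJ_j$ is attained in the intersection along every branch of the resulting binary tree. These uncountably many intersections are disjoint. □

**Corollary 3.** *There is a constant $\theta\in(0,1)$ with the following property. For each $n\ge3$ there is a pointed closed convex cone in $R^n$, with interior points, on which*

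(i) *every $L$ in some nonempty open set has an uncountable solution set;*

(ii) *a matrix with independent standard normal entries is nondegenerate with probability one, and has an uncountable solution set with probability at least $1-\theta^{\lfloor n/3\rfloor}$.*

**Proof.** Let $\ell=\lfloor n/3\rfloor$ and $K=K(s)^\ell\times R_+^{n-3\ell}$, with $s$ as in Theorem 3. Suppose that one of the $\ell$ diagonal $3\times3$ blocks of $L$ satisfies the hypothesis of that theorem. This is an open condition.

Choose the corresponding block of $q$ so that the three-dimensional problem has uncountably many solutions. Take a bounded uncountable set of them, and extend these vectors by zeros. For the other blocks of $q$, take sufficiently large multiples of interior points of the dual factors. Then all the extended vectors solve LCP$(L,q)$, which proves (i).

For a Gaussian matrix the diagonal blocks are independent, and each fails the hypothesis with the same probability $\theta\in(0,1)$. Together with Corollary 1(i), this proves (ii). □

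## An open problem

For every closed convex cone and almost every $L$, no set $\mathrm{SOL}(L,q)$ contains a nontrivial segment. By Theorem 3, this conclusion cannot be improved to countability. Is it true that, for every closed convex cone and almost every $L$, all the sets $\mathrm{SOL}(L,q)$ are totally disconnected?
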